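# A Short Proof of the Approximation Theorems for the Spectral Adaptive Quantum Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Size bounds for quantum neural networks (QNNs) are most informative when their dependence on the input dimension is explicit. Tang, Zhang and Sun showed that their Spectral Adaptive Quantum Neural Network (SAQNN) is a universal approximator, and gave such a bound for Sobolev functions of smoothness $s$. We derive both results from Parseval's identity, one geometric series and one circuit recursion. The shorter proof also divides the exponent of the size bound by 16 and lowers the depth from $O(n\log n)$ to $O(n)$. The original argument concerns periodic functions with a Fourier-weighted norm, while the definition printed with it uses derivatives on the cube. We settle this second version too: with a constant independent of the dimension, the stated bound holds exactly when $s\le 8$.

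## 1. Introduction

A quantum circuit that receives its input through rotation angles computes a trigonometric sum. Bounding the cost of approximation by such circuits therefore involves two counts: the frequencies that a target function needs, and the gates that each frequency costs.

Tang, Zhang and Sun (2026) carry this out for SAQNN. Let $d$ be the input dimension, $s$ the smoothness and $\epsilon$ the accuracy, and write throughout
$$K=(1/\epsilon)^{2/s}.$$
Their main theorem approximates every $[0,1]$-valued function in the Sobolev unit ball within $L_2$ error $\epsilon$, using width $O(\log n)$, depth $O(n\log n)$ and $O(n)$ parameters, where
$$n=O\big((d+1/\epsilon)^{16K}\big).\tag{1}$$

Their proof imports an estimate of approximation numbers, which itself rests on the entropy numbers of finite-dimensional balls. It inverts this estimate in four ranges of $\epsilon$, and uses separate results on state preparation, multiplexors and multi-controlled Toffoli gates.

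We choose the frequencies directly from $\epsilon$, so that nothing has to be inverted, and count them in one line. We also synthesize all layers together, using the fact that they are diagonal.

### 1.1. Related research

**Classical approximation.** Kühn, Sickel and Ullrich (2014) reduce periodic Sobolev approximation to counting lattice points, and compare the usual norms. The estimate used by Tang et al. is due to Kühn, Mayer and Ullrich (2016). Hsu et al. (2021) use truncation to a Euclidean ball of frequencies for ReLU networks. On the cube, Owen (2019) applies Poincaré inequalities one coordinate at a time, as we do in Appendix C. Krieg (2018) shows, for mixed smoothness, that non-periodic functions can be harder to approximate in high dimension.

**Lattice points.** Our counting step is the classical theta-function bound used by Mazo and Odlyzko (1990). Dai, Gujjar and Stephens-Davidowitz (2026) give a recent account.

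**Quantum models.** The Fourier description of QNNs is developed by Schuld, Sweke and Meyer (2021). Linear combinations of unitaries (Childs and Wiebe, 2012) enter the approximation theorems of Yu et al. (2024) and of Neufeld, Schmocker and Tran (2025). We use the state preparation of Grover and Rudolph (2002), and the synthesis of diagonal gates by Bullock and Markov (2004) and Shende, Bullock and Markov (2006). Both are proved below in the form we need.

These tools are all known. Our contributions are the short route to the SAQNN theorems and the treatment of the non-periodic class.

### 1.2. Our results

Let $Q=[-\pi,\pi]^d$. The SAQNN circuit $U_{\theta,\phi}(x)$ with $n$ layers is recalled in Section 3.1. With a rescale coefficient $a>0$ and the observable $O=|0\rangle\langle0|$, its output is
$$h(x)=a\,\langle0|U_{\theta,\phi}(x)^\dagger\,O\,U_{\theta,\phi}(x)|0\rangle^{1/2}.$$

**Theorem 1.** *For every square-integrable $f:Q\to[0,1]$ and every $\epsilon>0$, some SAQNN satisfies $\|h-f\|_2\le\epsilon$.*

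Two Sobolev unit balls occur in Tang et al.; both are defined in Section 3.3. The estimate on which their proof rests concerns the periodic ball $F^s_u$, so the next theorem is the result their argument addresses, with better bounds. We assume $0<\epsilon\le1$, since for larger $\epsilon$ the single frequency $0$ suffices.

**Theorem 2.** *Let $s>0$, and let $f\in F^s_u$ take values in $[0,1]$. Some SAQNN with*
$$n\le e^2(d+1)^{K}$$
*layers satisfies $\|h-f\|_2\le\epsilon$. It has at most $\log_2n+2$ qubits, depth $O(n)$ and fewer than $3n$ trainable parameters. Its frequencies do not depend on $f$.*

The definition printed in their paper is that of a larger, non-periodic ball $H^s_u$, to which the imported estimate does not apply. Our method covers it as well.

**Theorem 3.** *Let $s$ be a positive integer. Theorem 2 holds for $H^s_u$ in place of $F^s_u$, with*
$$n\le C_s(d+1)^{\kappa_sK},\qquad \kappa_s=\begin{cases}16,&s\le8,\\ 5s,&s\ge9,\end{cases}$$
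*where $C_s$ depends only on $s$. For every $s$, the same network satisfies (1) with a constant depending on $s$ and $d$.*

For $s\ge9$, the bound (1) on $H^s_u$ is false if its constant must be independent of $d$.

**Theorem 4.** *For each integer $s\ge9$ there is an $\epsilon\in(0,1)$ with the following property. For infinitely many $d$, some $f\in H^s_u$ with values in $[0,1]$ satisfies $\|h-f\|_2>\epsilon$ for every SAQNN with at most $d^{16K+1/2}$ layers, however its integer frequencies are chosen.*

### 1.3. Organization

Section 2 fixes notation and proves the circuit lemma. Section 3 describes the model and the function classes, and Section 4 concludes. Appendices A and B complete the short proof of Theorems 1 and 2. Appendices C and D prove Theorems 3 and 4 and are not needed for it.

## 2. Preliminaries

### 2.1. Fourier series

Norms on $Q$ refer to Lebesgue measure. For $j\in\mathbb Z^d$ put
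$$\hat f(j)=(2\pi)^{-d/2}\int_Qf(x)\,e^{-\mathrm i j\cdot x}\,dx.$$
Parseval's identity states that $\|f\|_2^2=\sum_j|\hat f(j)|^2$ for all $f\in L_2(Q)$.

### 2.2. Quantum multiplexor

Write $R_y(t)=e^{-\mathrm itY/2}$ and $R_z(t)=e^{-\mathrm itZ/2}$, where $X,Y,Z$ are the Pauli matrices. Depth is measured in CNOT and single-qubit gates. A multiplexor-$R_y$ or multiplexor-$R_z$ rotates one target qubit by an angle $t_b$ that depends on the basis state $|b\rangle$ of its controls.

**Lemma 5** (Bullock and Markov, 2004; Shende et al., 2006). *Up to a global phase, every diagonal unitary on $q$ qubits is a product of at most $3\cdot2^q$ CNOT and $R_z$ gates. The angles are fixed linear functions of the diagonal phases.*

*Proof.* Take a multiplexor-$R_z$ with $k$ controls and angles $t_{0b},t_{1b}$, where $b$ is the state of the last $k-1$ controls. Since $XR_z(t)X=R_z(-t)$, it equals the following sequence: the multiplexor with angles $(t_{0b}+t_{1b})/2$, a CNOT from the first control to the target, the multiplexor with angles $(t_{0b}-t_{1b})/2$, and the same CNOT. By induction it costs $3\cdot2^k-2$ gates.

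Now $\mathrm{diag}(e^{\mathrm i\alpha},e^{\mathrm i\beta})=e^{\mathrm i(\alpha+\beta)/2}R_z(\beta-\alpha)$. So a diagonal unitary on $q$ qubits is a multiplexor-$R_z$ with $q-1$ controls times a diagonal unitary on $q-1$ qubits. Iterate and add the costs. ∎

## 3. Model construction and analysis

### 3.1. Structure of SAQNN

We use the model of Tang et al. Fix a set of frequencies $\Lambda=\{j^{(1)},\dots,j^{(n)}\}\subset\mathbb Z^d$. The circuit acts on a data register and on $m=\lceil\log_2(n+1)\rceil$ control qubits, enough to hold the labels $0,\dots,n$. Note that $2^m\le2n$.

**State preparation.** The block $P(\theta)$ consists of $m$ multiplexor-$R_y$ gates. The $i$-th acts on control qubit $i$ and is controlled by the earlier ones. There are $2^m-1$ angles in total.

**Spectrum selection.** The gate $V_r(x)$ applies $U_r(x)$ to the data register when the control register is $|r\rangle$. The basic encoding has $d$ data qubits and $U_r(x)=\bigotimes_iR_z(-2j^{(r)}_ix_i)$. The compressed encoding, used for the resource bounds both there and here, has one data qubit and $U_r(x)=R_z(-2j^{(r)}\cdot x)$. In either case $U_r(x)|0\rangle=e^{\mathrm ij^{(r)}\cdot x}|0\rangle$.

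**Phase injection and padding.** The gate $S(\phi_r)$ multiplies the control state $|r\rangle$ by $e^{\mathrm i\phi_r}$. The padding gate $T$ flips the first data qubit when the control register is $|0\rangle$.

The whole circuit is
$$U_{\theta,\phi}(x)=P(\theta)^\dagger\,T\,\Big(\prod_{r=1}^nS(\phi_r)V_r(x)\Big)\,P(\theta).$$
The gates between $P$ and $P^\dagger$ preserve the control label, and $T$ removes the contribution of label $0$. Hence, if $P(\theta)|0\rangle=\sum_ra_r|r\rangle$, then
$$h(x)=a\,\big|\langle0|U_{\theta,\phi}(x)|0\rangle\big|=a\,\Big|\sum_{r=1}^n|a_r|^2e^{\mathrm i\phi_r}e^{\mathrm ij^{(r)}\cdot x}+\sum_{r>n}|a_r|^2\Big|.\tag{2}$$

### 3.2. Universal approximation properties

All our upper bounds come from one inequality, proved in Appendix A. For every finite nonempty $\Lambda$ and every nonnegative $f\in L_2(Q)$, the parameters can be chosen so that
$$\|h-f\|_2^2\le\sum_{j\notin\Lambda}|\hat f(j)|^2.\tag{3}$$
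Theorem 1 says that the right side can be made small. Theorems 2 and 3 say how many frequencies this takes.

### 3.3. Error bounds for Sobolev functions

**Definition 6** (Sobolev unit balls). For real $s>0$, and for integer $s\ge1$ respectively, put
$$F^s_u=\Big\{f:\sum_j(1+\|j\|_2^2)^s|\hat f(j)|^2\le1\Big\},$$
$$H^s_u=\Big\{f:\|f\|_{H^s}^2:=\sum_{|\alpha|\le s}\|D^\alpha f\|_2^2\le1\Big\}.$$
In $H^s_u$, the derivatives are weak derivatives in the interior of $Q$, with no boundary condition.

One could also read the original theorem as concerning the derivative norm on the torus. The remarks in Appendices B and D treat this case. With a constant independent of $d$ and $\epsilon$, the outcome is as follows.

| Function class | The bound (1) holds |
|---|---|
| Periodic, Fourier norm ($F^s_u$) | for all $s>0$, even with 1 in place of 16 |
| Periodic, derivative norm | exactly for $s\le40$ |
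| Non-periodic, derivative norm ($H^s_u$) | exactly for $s\le8$ |

If the constant may depend on $d$, then (1) holds for every $s$ in all three cases. In all three, the cost at fixed $s$ and $\epsilon$ is polynomial in $d$.

## 4. Summary

The approximation theorems for SAQNN follow from truncating a Fourier series to a ball, counting the lattice points in that ball with a geometric series, and synthesizing diagonal gates. The same scheme handles non-periodic functions and gives the original exponent whenever that exponent is valid. The constant $C_s$ in Theorem 3 is very large, and we have not tried to optimize it. Like the original theorems, ours concern expressivity and do not address training or the number of measurements.

## A. Proof of Theorem 1

Let $p=\sum_{r=1}^nc_re^{\mathrm ij^{(r)}\cdot x}$ be the Fourier sum of $f$ over $\Lambda$, and take any $a>\sum_r|c_r|$. Give each label $1\le r\le n$ the probability $|c_r|/a$, and give the remaining probability to label $0$.

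For each binary prefix $b$ of positive probability, choose the corresponding angle of $P(\theta)$ so that $\cos^2(\theta_b/2)$ is the conditional probability that the next bit is $0$. The other angles are arbitrary. By the chain rule, $|a_r|^2$ is then the probability of $r$.

With $\phi_r=\arg c_r$, formula (2) gives $h=|p|$. Since $f\ge0$, we have $\big||p|-f\big|\le|p-f|$, and Parseval's identity yields (3). The right side of (3) is the tail of a convergent series, so it is at most $\epsilon^2$ for some finite $\Lambda$. ∎

## B. Proof of Theorem 2

Take $\Lambda=\{j\in\mathbb Z^d:\|j\|_2^2\le K\}$.

**Error.** By (3),
$$\|h-f\|_2^2\le K^{-s}\sum_j\|j\|_2^{2s}|\hat f(j)|^2\le K^{-s}=\epsilon^2.$$

**Number of layers.** We have $\sum_{l\ne0}(d+1)^{-l^2}\le2\sum_{l\ge1}(d+1)^{-l}=2/d$. Therefore
$$n\le\sum_{j\in\mathbb Z^d}(d+1)^{K-\|j\|_2^2}\le(d+1)^K\Big(1+\frac2d\Big)^d\le e^2(d+1)^K.\tag{4}$$

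**Circuit cost.** There are $m+1\le\log_2n+2$ qubits and $2^m-1+n<3n$ parameters. The gates $V_r(x)$ and $S(\phi_r)$ are all diagonal, so we may group them into two diagonal unitaries, $\prod_rV_r(x)$ and $\prod_rS(\phi_r)$. The gate $T$ and each multiplexor in $P$ and $P^\dagger$ become diagonal after a fixed change of basis on the target qubit. The $i$-th multiplexor acts on $i$ qubits. Lemma 5 therefore implements $U_{\theta,\phi}(x)$, up to an irrelevant global phase, with $O(\sum_{i\le m+1}2^i)=O(n)$ gates. ∎

**Remark.** The same set has $n\le(2\sqrt K+1)^d$, which gives the classical rate $O(\epsilon^{-d/s})$ for fixed $d$.

**Remark.** If $f$ is a Sobolev function on the torus with $\|f\|_{H^s}\le1$, the multinomial theorem gives $\sum_j\|j\|_2^{2s}|\hat f(j)|^2\le s!$. The proof then works with $(s!)^{1/s}K$ in place of $K$. This is at most $16K$ for $s\le40$.

## C. Proof of Theorem 3

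The circuit cost in Appendix B holds for any $\Lambda$. We only need a replacement for the weight $\|j\|_2^{2s}$, and a count of the frequencies it selects.

**The weight.** Let $\psi\in H^1(-\pi,\pi)$. The classical Poincaré–Wirtinger inequality on an interval of length $2\pi$ (see Owen, 2019, Section 4) states that
$$\sum_{l\ne0}|\hat\psi(l)|^2\le4\|\psi'\|_2^2.$$
For $l\neq0$, integrate by parts using the antiderivative $(e^{-\mathrm ilt}-(-1)^l)/(-\mathrm il)$, which vanishes at $\pm\pi$. Cauchy–Schwarz then gives $|\hat\psi(l)|^2\le2\|\psi'\|_2^2/l^2$.

Put $\omega(0)=0$ and $\omega(l)=0.24+|l|^{1/2}/300$ for $l\ne0$. Since $\sum_{l\ne0}|l|^{-3/2}\le6$, the two bounds give
$$\sum_l\omega(l)|\hat\psi(l)|^2\le\Big(0.96+\frac{12}{300}\Big)\|\psi'\|_2^2=\sum_l|\widehat{\psi'}(l)|^2.$$

For $g\in H^1(Q)$, apply this to the function of $x_i$ obtained by taking a Fourier coefficient of $g$ in the other variables. With the other entries of $j$ fixed, we get
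$$\sum_{j_i}\omega(j_i)|\hat g(j)|^2\le\sum_{j_i}|\widehat{\partial_ig}(j)|^2.$$
Use this successively for each $i$ in a set $u\subseteq\{1,\dots,d\}$ with $|u|\le s$, and sum over $u$. For $f\in H^s_u$ the result is
$$\sum_jw(j)|\hat f(j)|^2\le1,\qquad\text{where}\quad w(j)=\sum_{|u|\le s}\ \prod_{i\in u}\omega(j_i).$$
By (3), the set $\Lambda=\{j:w(j)\le K^s\}$ gives error at most $\epsilon$.

**Few entries are nonzero.** Let $j\in\Lambda$ have $\nu$ nonzero entries. We claim that
$$\nu\le(\kappa_s-0.1)K.\tag{5}$$
Since $K\ge1$, we may assume $\nu\ge\max(s,12)$. Then $K^s\ge\binom\nu s0.24^s\ge(0.24\,\nu/s)^s$. Thus $\nu\le4.2\,sK$, which proves (5) for $s\ge9$.

For $s\le8$, use $0.24^{-b}\ge\binom4b$ and Vandermonde's identity:
$$K^s\ge\sum_{t\le s}\binom\nu t0.24^t\ge0.24^s\binom{\nu+4}{s}\ge\frac{(0.24\,\nu)^s}{s!}.$$
The last step pairs each factor $\nu-b$ with $\nu+b+1$, for $1\le b\le3$. Their product is at least $\nu^2$ because $\nu\ge12$. Since $s!\le3.8^s$ for $s\le8$, we get $\nu\le3.8K/0.24<15.9K$.

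**The entries are small.** Expand the following power and group its terms by the set $u$ of indices that occur. Each set arises at most $s^s$ times, so
$$\Big(\sum_i|j_i|^{1/(2s)}\Big)^s\le s^s\sum_{1\le|u|\le s}\ \prod_{i\in u}|j_i|^{1/2}\le(300s)^s\,w(j)\le(300sK)^s.\tag{6}$$

**Number of layers.** Put $y(0)=0$ and $y(l)=1+|l|^{1/(2s)}/(3000s)$ for $l\ne0$. By (5) and (6), every $j\in\Lambda$ satisfies $\sum_iy(j_i)\le\kappa_sK$. The sum $z_s=\sum_{l\ne0}2^{1-y(l)}$ is finite. As in (4),
$$n\le\sum_{j\in\mathbb Z^d}(d+1)^{\kappa_sK-\sum_iy(j_i)}\le(d+1)^{\kappa_sK}\Big(1+\frac{z_s}{d+1}\Big)^d\le e^{z_s}(d+1)^{\kappa_sK}.$$

Finally, (6) gives $|j_i|\le(300sK)^{2s}$. For fixed $d$ and $s$, the number $n$ is thus bounded by a polynomial in $K$. Hence $n=O_{d,s}(2^{16K})$, which proves the last assertion. ∎

## D. Proof of Theorem 4

We compare the number of sign patterns with the size of the approximating class, a standard method for lower bounds (see, for example, Maiorov, 1999). We use two textbook facts (Vershynin, 2018).

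- A sum $W=\sum_u\sigma_ub_u$ with real $b_u$ and independent uniform signs $\sigma_u$ satisfies $\Pr(W>t)\le\exp(-t^2/(2\,\mathbb EW^2))$ for $t>0$.
- For $0<\delta<1$, the unit sphere of $\mathbb C^r$ has a $\delta$-net of at most $(3/\delta)^{2r}$ unit vectors.

Expanding the fourth power also gives $\mathbb EW^4\le3(\mathbb EW^2)^2$.

In this appendix, norms and inner products use the uniform *probability* measure on $Q$. We convert back at the end.

Let $k>18$ be an integer to be fixed in Step 1, and define $\epsilon$ by $16K=k-2$. Split $d=kL$ variables into blocks $B_1,\dots,B_k$ of size $L$, where $L\to\infty$. Let $u$ range over the $N=L^k$ sets that contain one index from each block. With independent uniform signs $\sigma_u$, put
$$\chi(t)=\sqrt2\sin(t/2),\qquad\chi_u(x)=\prod_{i\in u}\chi(x_i),\qquad g=N^{-1/2}\sum_u\sigma_u\chi_u,$$
$$F=\frac{(1+11\epsilon g)^2}{20}=0.05+1.1\,\epsilon g+6.05\,\epsilon^2g^2.$$
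The $\chi_u$ are orthonormal, so $\|g\|_2=1$. Negating the variables in $B_1$ negates $g$, so $g$ and $g^3$ have mean zero. Hence $\langle F,g\rangle=1.1\,\epsilon$.

**Step 1: with probability at least $1/2$, $\|F\|_{H^s}\le1$.** For $b\le s$, let
$$v_b(x)=\sum_{|\beta|=b}\mathbb E\,(D^\beta g(x))^2=\sum_{b_1+\dots+b_k=b}\ \prod_{t=1}^k\Big(\frac1L\sum_{i\in B_t}\chi^{(b_t)}(x_i)^2\Big).$$
For uniform $x\in Q$, the block averages are independent and bounded by $2$. They have means $4^{-b_t}$ and variances $O(1/L)$. Thus $v_b$ has mean
$$\mu_b=4^{-b}\binom{k+b-1}{b}\le k^b,$$
and $\langle v_b,v_{b'}\rangle\to\mu_b\mu_{b'}$ as $L\to\infty$.

For fixed $\beta$, the functions $D^\beta\chi_u$ are pairwise orthogonal. Indeed, if $u\ne u'$ and both functions are nonzero, their product is odd in each variable of $u\setminus u'$. So $\|g\|_{H^s}^2=\sum_{b\le s}\mu_b$ for every choice of signs.

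For $|\alpha|\le s$, Leibniz's rule and Cauchy–Schwarz give
$$(D^\alpha(g^2))^2\le4^s\sum_{\beta+\gamma=\alpha}(D^\beta g)^2(D^\gamma g)^2.$$
By Cauchy–Schwarz and the fourth-moment bound,
$$\mathbb E\|g^2\|_{H^s}^2\le3\cdot4^s\sum_{b+b'\le s}\langle v_b,v_{b'}\rangle\le A_sk^s$$
for large $L$, where $A_s$ depends only on $s$. By Markov's inequality, with probability at least $1/2$,
$$\|F\|_{H^s}\le0.05+1.1\,\epsilon\Big(\sum_{b\le s}\mu_b\Big)^{1/2}+6.05\,\epsilon^2(2A_sk^s)^{1/2}.$$
Since $\epsilon^2=(16/(k-2))^s$, the right side tends to $0.05+1.1(4^s/s!)^{1/2}$ as $k\to\infty$. For $s\ge9$ we have $4^s/s!<0.86^2$, so this limit is less than $1$. Fix $k$ so large that the right side is at most $1$.

**Step 2: no small network correlates with $g$.** Put $\delta=\epsilon/50$ and $M=\lfloor d^{k-3/2}\rfloor+1$. Call a trigonometric polynomial *sparse* if it has at most $M$ integer frequencies. By (2), every network in the theorem outputs the modulus of a sparse polynomial.

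Divide $Q$ into $N^d$ equal cubes, and let $G$ be the set of their centres, with the uniform probability measure. On the one-dimensional grid, $\chi$ has mean $0$ and mean square $1$. So the $\chi_u$ are orthonormal on $G$ too.

On $G$, the function $e^{\mathrm ij\cdot x}$ depends only on $j$ modulo $N$, up to a constant factor. The restrictions of sparse polynomials therefore lie in at most $N^{dM}$ subspaces of dimension at most $M$. Take a $\delta$-net of the unit sphere of each. The total number of net points is at most
$$N^{dM}(3/\delta)^{2M}=\exp\big(O(d^{k-1/2}\log d)\big)=e^{o(N)}.$$

For a net point $q_0$, the sum
$$\langle|q_0|,g\rangle_G=N^{-1/2}\sum_u\sigma_u\langle|q_0|,\chi_u\rangle_G$$
has variance at most $1/N$, by Bessel's inequality. It exceeds $\delta$ with probability at most $e^{-\delta^2N/2}$. With probability $1-o(1)$, this happens for no net point. Since $q\mapsto|q|$ is 1-Lipschitz and $\|g\|_G=1$, we then have
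$$\langle|q|,g\rangle_G\le2\delta\|q\|_G\qquad\text{for all sparse }q.$$

Let $p$ be sparse. Apply this to its translates $q=p(\cdot+\tau)$, and average over $\tau\in[-\pi/N,\pi/N]^d$. Each $\chi_u$ changes by $O_k(1/N)$ under such a translation, so $g$ changes uniformly by $O_k(N^{-1/2})$. Also, the average of $\|p(\cdot+\tau)\|_G^2$ is $\|p\|_2^2$. Hence, uniformly over sparse $p$,
$$\langle|p|,g\rangle\le(2\delta+o(1))\,\|p\|_2.\tag{7}$$

**Step 3: conclusion.** For large $L$, choose signs for which both $\|F\|_{H^s}\le1$ and (7) hold. Suppose that $\big\||p|-F\big\|_2\le\epsilon$ for some sparse $p$. Then $\|p\|_2\le2$, and
$$0.1\,\epsilon=\langle F,g\rangle-\epsilon\le\langle|p|,g\rangle\le0.08\,\epsilon+o(1).$$
This is impossible for large $L$.

Finally put $f=(2\pi)^{-d/2}F$. This scaling turns the normalized norms into Lebesgue norms. So $f\in H^s_u$, and every network in the theorem has error greater than $\epsilon$. Since $|g|\le2^{k/2}\sqrt N$, the nonnegative function $F$ is bounded by a polynomial in $d$. Therefore $0\le f\le1$ for large $d$. ∎

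**Remark.** With $\chi(t)=\sqrt2\sin t$, the function $f$ is smooth and periodic. The factor $4^{-b}$ disappears from $\mu_b$, so $4^s/s!$ becomes $16^s/s!$, and nothing else changes. Since $16^s/s!<0.86^2$ for $s\ge41$, this proves the remaining claim in the table of Section 3.3.
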